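# Global Relative Pose-Velocity Estimation with Bias-Free Dual IMUs: Four Candidates under Uniform Local Observability, One under Uniform Distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a vehicle and a moving target that carry bias-free Inertial Measurement Units (IMUs). The vehicle continuously measures the relative position, or only the bearing at nonzero range, and the specific acceleration of the target is bounded. Melis et al. (2026) obtain almost global attitude convergence when a linear embedding of the model in $\mathbb R^{15}$ is uniformly observable. We prove global results without this hypothesis. First, if the nine-dimensional linearization is uniformly observable, at most four trajectories fit the data. A finite-dimensional filter, followed by a nonconvex maximization of fixed size, then returns four estimates, the best of which converges exponentially from every initial condition. For bearings, three estimates do not suffice. Second, under a uniform distinguishability condition that includes the sign of the bearing, a convex gradient flow yields a single estimate that converges uniformly, globally and exponentially, with an attitude that evolves on $\mathbf{SO}(3)$ without jumps. This condition is necessary for any estimator with an exponential transient and a linear gain with respect to the output mismatch. Analytical examples separate the three hypotheses.

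## 1. Introduction

Landing on a deck or docking with another vehicle requires the pose and velocity of one body relative to another. Melis et al. (2026) estimate them from two IMUs and a relative position or bearing. Following the ambient-space approach of Batista et al. (2012), they treat the nine entries of the attitude as free variables, run a Riccati observer in $\mathbb R^{15}$, and append the complementary filter of Mahony et al. (2008). Their main theorem gives global exponential stability of the ambient error and almost global asymptotic stability of the attitude error. It rests on uniform observability in fifteen dimensions, although the state has only nine.

Related guarantees exist for other sensors and settings. For position-aided navigation, van Goor et al. (2023) obtain almost global stability with an acceleration that is exciting in only two directions. Liu and Shen (2025) obtain global observers on groups under a rank condition on a linear embedding. For two IMUs and finitely many images, Martinelli et al. (2019) reduce the problem to linear equations and three quadratic ones, and Martinelli (2020) finds up to eight solutions in nonsingular cases. Convex relaxations are common in static pose estimation (Horowitz et al., 2014), but are not always tight (Brynte et al., 2022).

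In this work, we use the fact that a bearing measured in continuous time is defined on a connected set of instants. This restricts the unobservable subspace of the embedding so strongly that the remaining ambiguity can be described and resolved. The contributions, for bias-free IMUs and bounded target specific acceleration, are:

(i) a bound of four on the number of trajectories compatible with the data when the linearization is uniformly observable, and a globally convergent four-estimate observer, the number four being optimal for bearings (Theorem 1);

(ii) a single-estimate observer that needs no nonconvex search and is uniformly globally exponentially convergent under uniform distinguishability, a condition that is also necessary for robust estimation (Theorem 2).

Theorem 2 weakens the hypothesis of Melis et al. (2026, Theorem 1) and upgrades almost global to global convergence. Theorem 1 also covers motions whose data do not determine the state. Neither observer needs to know the excitation constants.

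Section 2 collects preliminaries and Section 3 states the model and hypotheses. Section 4 presents the observers, Section 5 the examples, and Section 6 the conclusions. Proofs are in the Appendix.

## 2. Preliminary Material

### 2.1 Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and a fixed Euclidean norm on any other finite-dimensional space. We write $\omega_\times u=\omega\times u$, $\pi_n=I_3-nn^\top$, $[s]_-=\min(s,0)$ and $\operatorname{sat}(f)=f/\max(1,|f|)$. The map $\operatorname{sat}$ is 1-Lipschitz. The cone of positive semidefinite $n\times n$ matrices is $\bar{\mathbb S}_+(n)$.

Let $\mathcal Q_k$ be the space of real homogeneous polynomials (forms) of degree $k$ in $q\in\mathbb R^4$. A product of two spaces of forms means the span of the products. For a quaternion $q=(\alpha,\beta)\in\mathbb R\times\mathbb R^3$, set
$$\mathcal R(q)=(\alpha^2-|\beta|^2)I_3+2\beta\beta^\top+2\alpha\beta_\times,\qquad h(q)=\begin{bmatrix}|q|^2\\ \operatorname{vec}\mathcal R(q)\end{bmatrix}.$$
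The map $\mathcal R:S^3\to\mathbf{SO}(3)$ is the usual double cover, and the ten entries of $h$ are a basis of $\mathcal Q_2$. We therefore identify an affine function of $G\in\mathbb R^{3\times3}$ with the quadratic form that agrees with it at $G=\mathcal R(q)$, $q\in S^3$.

The letters $c,\lambda$ denote positive constants that may change from line to line. They may depend on the motion and on the gains, but not on the initial time or the initial estimate.

### 2.2 Observability and the Riccati equation

A bounded continuous pair $(A,C)$ is *uniformly observable* if there are $\delta,\mu>0$ such that $\int_t^{t+\delta}|Cx|^2ds\ge\mu|x(t)|^2$ for all $t\ge0$ and all solutions of $\dot x=Ax$. We use the following classical fact (see Hamel and Samson, 2017). For such a pair and fixed $D,V,P_0\succ0$, the solution of
$$\dot P=AP+PA^\top-PC^\top DCP+V,\qquad P(t_0)=P_0,\tag{1}$$
satisfies $c^{-1}I\preceq P(t)\preceq cI$ for $t\ge t_0\ge0$. With $K=PC^\top D$, the transition matrix of $A-KC$ from $s$ to $t\ge s$ has norm at most $ce^{-\lambda(t-s)}$.

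## 3. Problem description

Let $(\Omega,a_B)$ and $(\omega_T,a_T)$ be the gyroscope and accelerometer signals of the body and the target. The inertial attitude and velocity of the target obey $\dot Q_T=Q_T\omega_{T\times}$ and $\dot v_T=Q_Ta_T+ge_3$. The relative position, velocity and attitude satisfy (Melis et al., 2026)
$$\dot\xi=-\Omega_\times\xi+\nu,\qquad \dot\nu=-\Omega_\times\nu+a_B-R^\top a_T,\qquad \dot R=-\omega_{T\times}R+R\Omega_\times .\tag{2}$$
The output is $y=\xi$ or $y=\xi/|\xi|$.

**Standing assumptions.** The IMU signals are continuous, the measurements are exact, and $a_T$ is bounded. In the bearing case, $\xi(t)\ne0$ for all $t$.

Let $\dot Y=Y\Omega_\times$ and $\dot Z=Z\omega_{T\times}$, with $Y(0)=Z(0)=I_3$, and define
$$p=Y\xi,\quad v=Y\nu,\quad H=YR^\top Z^\top,\quad a=Za_T,\quad b=Ya_B .$$
With $x=(p,v)$, system (2) becomes
$$\dot x=Ax+B(b-Ha),\quad \dot H=0,\qquad A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_3\end{bmatrix}.\tag{3}$$
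This change of variables is known and isometric, so it suffices to estimate $X=(x,H)$. A *solution* of (3) always has its attitude in $\mathbf{SO}(3)$ and is driven by the measured $a,b$. We fix $q_*\in S^3$ with $\mathcal R(q_*)=H$.

For the position output set $\eta=0$, $z=Yy$. For the bearing output set $\eta=Yy$, $z=0$. In both cases
$$z=Cx,\qquad C=\Pi C_0,\qquad \Pi=I_3-\eta\eta^\top,\qquad C_0=[\,I_3\ \ 0\,].$$
The output mismatch of $x'\in\mathbb R^6$ is
$$\Delta(t,x')=\big(|Cx'-z|^2+[\eta^\top C_0x']_-^2\big)^{1/2}.$$
It is the distance from the position $C_0x'$ to the measured point or to the measured half-line.

For $M\in\mathbb R^{3\times3}$, consider the error equation
$$\dot{\tilde x}=A\tilde x-BMa .\tag{4}$$
Each condition below asks for $\delta,\mu>0$ such that the stated inequality holds for all $t\ge0$.

**(AO)** *Ambient observability.* For every $M\in\mathbb R^{3\times3}$ and every solution of (4),
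$$\int_t^{t+\delta}|C\tilde x|^2ds\ge\mu\big(|\tilde x(t)|^2+|M|^2\big).\tag{5}$$

**(UD)** *Uniform distinguishability.* For every solution $X'=(x',G)$ of (3),
$$\int_t^{t+\delta}\Delta(s,x'(s))^2ds\ge\mu|X'(t)-X(t)|^2 .$$

**(LO)** *Uniform local observability.* Inequality (5) holds for $M\in\mathfrak{so}(3)H$.

Condition (LO) is uniform observability of the linearization along the true motion. We have
$$\text{(AO)}\ \Rightarrow\ \text{(UD)}\ \Rightarrow\ \text{(LO)}.$$
For the first implication, take $\tilde x=x'-x$ and $M=G-H$. For the second, take $G=\exp(\epsilon\omega_\times)H$ and $x'(t)=x(t)+\epsilon\tilde x(t)$, divide by $\epsilon^2$, and let $\epsilon\to0$. In the bearing case the sign term vanishes for small $\epsilon$, since $|p|$ has a positive minimum on the window. Section 5 shows that both implications are strict for bearings.

**Remark 1.** Up to the orthogonal change of coordinates $I_5\otimes Y$, (AO) is the conclusion of Lemmas 1 and 2 of Melis et al. (2026), and it is the property that their Theorem 1 uses. Their Lemma 1 should be read with a regularity assumption such as uniform continuity of $a$: ever faster oscillations can be persistently exciting while their integrals over windows tend to zero.

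**Definition 1 (Robust estimator).** An estimator assigns a trajectory $\hat X$ to the data, an initial time $t_0$ and an initial value $\hat X(t_0)\in\mathbb R^6\times\mathbf{SO}(3)$. It is *robust* on the given data if there are $c,\lambda,T>0$ such that
$$|\hat X(t)-X'(t)|\le ce^{-\lambda(t-t_0)}|\hat X(t_0)-X'(t_0)|+c\Big(\int_{t_0}^t\Delta(s,x'(s))^2ds\Big)^{1/2}\tag{6}$$
for all $t_0\ge0$, $t\ge t_0+T$, all initial values and all solutions $X'$ of (3).

Thus the estimate must be close to every trajectory that explains the data up to a small output error. This is an exponential form of the robust observer property of Sontag and Wang (1997).

## 4. Observer Design

Both observers start from a Riccati stage that estimates $x$ as an affine function of the unknown attitude. They differ in how they extract the attitude from its residual.

### 4.1 Riccati observer parametrized by the attitude

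Let $K$ be given by (1) for the six-dimensional pair $(A,C)$. As in adaptive observer design (Zhang, 2002), run the filters
$$\begin{aligned}\dot\zeta&=(A-KC)\zeta+Bb+Kz,&\zeta(t_0)&=\hat x(t_0),\\ \dot\Psi&=(A-KC)\Psi-B(a^\top\otimes I_3),&\Psi(t_0)&=0 .\end{aligned}\tag{7}$$
The estimate, residual and depth associated with a trial attitude $G$ are the affine functions
$$\chi_t(G)=\zeta+\Psi\operatorname{vec}G,\qquad r_t(G)=C\chi_t(G)-z,\qquad \ell_t(G)=\eta^\top C_0\chi_t(G).$$
The error $\varepsilon=\chi_t(H)-x$ satisfies $\dot\varepsilon=(A-KC)\varepsilon$, and
$$\chi_t(G)=x+\varepsilon+\Psi\operatorname{vec}(G-H).\tag{8}$$
A bar, as in $\bar r_t$ and $\bar\ell_t$, denotes the quantity obtained by setting $\varepsilon=0$ in (8). As a vector of quadratic forms, $\bar r_t=C\Psi\,\Xi h$, where $\Xi=[\,-\operatorname{vec}H\ \ I_9\,]$.

**Lemma 1 (Riccati stage).** Under (LO), $K$, $\Psi$ and $\dot\Psi$ are bounded uniformly in $t_0$, and $|\varepsilon(t)|\le ce^{-\lambda(t-t_0)}|\varepsilon(t_0)|$. For $t\ge t_0$,
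$$\int_t^{t+\delta}|C\Psi\operatorname{vec}M|^2ds\ge c^{-1}|M|^2,\qquad M\in\mathfrak{so}(3)H.\tag{9}$$
Under (UD), moreover,
$$\int_t^{t+\delta}\big(|\bar r_s(G)|^2+[\bar\ell_s(G)]_-^2\big)ds\ge c^{-1}|G-H|^2,\qquad G\in\mathbf{SO}(3).\tag{10}$$

See Appendix 7.1 for the proof.

The information on the attitude carried by the residual is
$$W(t)=\int_{t_0}^te^{s-t}\Psi^\top C^\top C\Psi\,ds .$$
Let $\mathcal W$ be the set of limits of $W$ along sequences of pairs $(t_0,t)$ with $t-t_0\to\infty$. Under (LO), $W$ is bounded. Hence $\mathcal W$ is compact, and the distance from $W(t)$ to $\mathcal W$ tends to zero as $t-t_0\to\infty$, uniformly in $t_0$. The next lemma is the source of both theorems.

**Lemma 2 (Unobservable ambient directions).** Assume (LO). Let $W_\infty\in\mathcal W$ and $\mathcal K=\{M:W_\infty\operatorname{vec}M=0\}$. Then $\mathcal K\cap\mathfrak{so}(3)H=\{0\}$, and one of the following holds.

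(a) $\dim\mathcal K\le3$. If $\dim\mathcal K=3$, then $\mathcal K$ contains a matrix of rank one, or $n^\top\mathcal K=0$ for some $n\in S^2$.

(b) There are a plane $E\subset\mathbb R^3$ and $n\in S^2$ such that the restrictions $M|_E$, $M\in\mathcal K$, take values in $n^\perp$ and form a space of dimension at most two.

See Appendix 7.2 for the proof.

### 4.2 Four estimates under uniform local observability

Write $r_t=\Theta(t)h$, with $\Theta=[\,C\zeta-z\ \ C\Psi\,]$, and run
$$\dot J=-J+\Theta^\top\Theta,\qquad J(t_0)=I_{10}.$$
Then $J\succ0$, so $f_J(q)=|J^{1/2}h(q)|$ is positive on $S^3$. Whenever an output is wanted, choose
$$(q_1,\dots,q_4)\in\operatorname*{arg\,max}_{(S^3)^4}\ \frac{|\det[\,q_1\ q_2\ q_3\ q_4\,]|}{f_J(q_1)f_J(q_2)f_J(q_3)f_J(q_4)}\tag{11}$$
and set $\hat X_i=\big(\chi_t(\mathcal R(q_i)),\mathcal R(q_i)\big)$. Rule (11) is the maximum-volume construction of a barycentric spanner (Awerbuch and Kleinberg, 2008), applied to the vectors $q/f_J(q)$.

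**Theorem 1 (Four candidates).** Let the standing assumptions and (LO) hold.

(a) At most four solutions of (3) produce the measured output on $[0,\infty)$, and their attitude quaternions are linearly independent. If $g\ne0$ and $v_T$ is bounded, there are at most two.

(b) There are $c,\lambda>0$ such that, for all $t\ge t_0\ge0$, all $\hat x(t_0)$ and every choice of maximizer in (11),
$$\min_{1\le i\le4}|\hat X_i(t)-X(t)|\le c\,\big(1+|\hat x(t_0)-x(t_0)|\big)\,e^{-\lambda(t-t_0)} .$$

(c) For the bearing output, both bounds in (a) are attained. No estimator with three outputs achieves $\min_i|\hat X_i(t)-X(t)|\to0$ on all motions that satisfy (LO).

Parts (a) and (b) are proved in Appendix 7.3, and part (c) in Section 5.2. The estimates $\hat X_i$ may jump, and the index of the best one may change with time.

### 4.3 One estimate on $\mathbf{SO}(3)$ and cascade stability

The state of the second stage is a linear functional $m$ on $\mathcal Q_4$, that is, a vector in $\mathbb R^{35}$. It acts entrywise on matrices of quartic forms, and it estimates the evaluation $m_*:\psi\mapsto\psi(q_*)$. Define a linear map and a closed convex set by
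$$\begin{aligned}\mathcal A_tm&=\big(m(|q|^4),\ m(\operatorname{sat}(r_t)h^\top),\ m(hh^\top),\ m(\operatorname{sat}(\ell_t)qq^\top)\big),\\ \mathcal C&=\{1\}\times\{0\}\times\bar{\mathbb S}_+(10)\times\bar{\mathbb S}_+(4).\end{aligned}$$
Here $\operatorname{sat}$ acts on the coefficients of the forms. The last two components are moment and localizing matrices in the sense of Lasserre (2001), and the last one carries the sign of the bearing. With $\Phi_t(m)=\operatorname{dist}(\mathcal A_tm,\mathcal C)^2$ and any gain $k>0$, run
$$\dot m=-\tfrac k2\nabla\Phi_t(m)=-k\,\mathcal A_t^\top\big(\mathcal A_tm-\operatorname{proj}_{\mathcal C}\mathcal A_tm\big).\tag{12}$$
The initial value $m(t_0)$ is evaluation at a unit quaternion of $\hat H(t_0)$. The vector field is globally Lipschitz in $m$, and the projection only requires clipping the eigenvalues of two symmetric matrices. Note that $\bar\Phi_t(m_*)=0$.

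**Lemma 3 (Exactness of the relaxation).** Under (UD), there are $T,c>0$ such that, for all $t\ge t_0\ge0$ and all $m$,
$$\int_t^{t+T}\bar\Phi_s(m)\,ds\ge c^{-1}|m-m_*|^2 .$$

See Appendix 7.4 for the proof.

The matrix $\Gamma=m(|q|^2\mathcal R)$ is an ambient estimate of $H$. To obtain a rotation, fix a smooth $\varphi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. At each time $\tau_j=t_0+j$, let $H_j$ be a rotation nearest to $\Gamma(\tau_j)$, computed by a singular value decomposition. Choose $\theta_j$ with $|\theta_j|\le\pi$ and $\hat H(\tau_j)\exp(\theta_{j\times})=H_j$. On $[\tau_j,\tau_{j+1}]$ set
$$\hat H(t)=\hat H(\tau_j)\exp\big(\varphi(t-\tau_j)\theta_{j\times}\big),\qquad \hat x(t)=\chi_t(\hat H(t)).\tag{13}$$
The curve $\hat H$ is smooth in time. In the original variables, $\hat R=Z^\top\hat H^\top Y$ and $(\hat\xi,\hat\nu)=(Y^\top\hat p,Y^\top\hat v)$.

**Theorem 2 (Cascade interconnection).** Under the standing assumptions, and for either output, a robust estimator exists if and only if (UD) holds. In that case, for any $D,V,P_0\succ0$ and $k>0$, the cascade (7), (12), (13) is robust, and
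$$|\hat X(t)-X(t)|\le ce^{-\lambda(t-t_0)}|\hat X(t_0)-X(t_0)|\tag{14}$$
for all $t\ge t_0\ge0$ and all $\hat X(t_0)\in\mathbb R^6\times\mathbf{SO}(3)$.

See Appendix 7.5 for the proof.

**Remark 2.** Estimate (14) excludes no initial attitude. This is consistent with the topological obstruction of Bhat and Bernstein (2000), because $\theta_j$ depends discontinuously on the observer state.

## 5. Examples

Both examples use the bearing output and are treated analytically.

### 5.1 Hovering above a ship on calm water

Take the scenario simulated by Melis et al. (2026), rescaled and without waves. The body hovers at $e_3$ with identity attitude, and the target follows $(\cos t,\sin t,0)$, with $Q_T(0)=I_3$ and $g\neq0$. Then
$$H=I_3,\qquad p=(-\cos t,-\sin t,1),\qquad a=-(\cos t,\sin t,g).$$

Suppose a solution of (4) has $C\tilde x=0$ on an interval, so that $C_0\tilde x=\rho(t)p$ there. The components of $C_0\tilde x$ lie in the span of $1,t,t^2,\cos t,\sin t$. Thus $\rho$ and $\rho\cos t$ both lie in this span, which forces $\rho$ to be constant. The pairs with zero output are therefore exactly
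$$\tilde x=\rho x,\qquad M=\rho\operatorname{diag}(1,1,0),\qquad\rho\in\mathbb R .$$
Hence (AO) fails. The Riccati observer in $\mathbb R^{15}$, started with such an error and $\rho\ne0$, has zero innovation forever and does not converge.

No nonzero $M$ above is skew-symmetric, so (LO) holds by periodicity. The matrix $I_3+M$ is a rotation only for $\rho=0$ and $\rho=-2$. The second value gives the position $-p$, which the sign of the bearing rejects. So every solution other than $X$ has a positive mismatch on every window.

This gives (UD). For small $|X'(t)-X(t)|$ it follows from (LO) by linearization. For large values it follows from (5) with $M=0$, because $G-H$ is bounded. For intermediate values it follows from compactness and periodicity. Theorem 2 therefore applies.

Constraining the ambient attitude to the convex hull of $\mathbf{SO}(3)$ would not be enough, even with the sign. The value $\rho=-\frac12$ gives $\operatorname{diag}(\frac12,\frac12,1)$, which lies in that hull and reproduces the bearing exactly.

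### 5.2 Four trajectories with identical data

All signals here have period six. Let $\mathcal J_i=[2i-2,2i-1]$ for $i=1,2,3$. Let $p$ be a smooth unit vector equal to $e_i$ on $\mathcal J_i$. Let $w=\sum_iw_ie_i$, where $w_i\ge0$ is smooth, nonzero and supported in the interior of $\mathcal J_i$. Take $\Omega=\omega_T=0$, $a=\ddot w$ and $b=\ddot p+\ddot w$.

For each of the four diagonal rotations $G$, the curve $p_G=p+(I_3-G)w$ satisfies $\ddot p_G=b-Ga$. It is a positive multiple of $p$ at every time, so all four solutions produce the same data.

Each of them satisfies (LO). Indeed, for $M=\omega_\times G$ we have $C_0\tilde x=u(t)-\omega\times Gw$, with $u$ polynomial. Suppose $C\tilde x=0$ on a window of length twelve. Near the ends of a full copy of $\mathcal J_i$, the polynomial $\pi_{e_i}u$ vanishes, so it vanishes identically. As this holds for each $i$, $u=0$. Then $\omega\times e_i=0$ for each $i$, so $\omega=0$. Periodicity makes the bound uniform.

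An estimator returns the same outputs for the four motions, and three estimates cannot approach four distinct constant attitudes.

Finally, set $w_3=0$ and subtract $ge_3$ from both $a$ and $b$. This is realized by $Q_T=I_3$ and the bounded velocity $v_T=\dot w$. The same argument gives (LO), and the two solutions with $G=I_3$ and $G=\operatorname{diag}(-1,-1,1)$ remain. This proves Theorem 1(c). $\square$

## 6. Conclusions

For bias-free dual-IMU estimation with bounded target specific acceleration, uniform observability of the linearization already permits global estimation up to four candidates, and four is optimal for bearings. A single robust estimate exists exactly under uniform distinguishability, and a Riccati stage followed by a convex gradient flow provides it.

The convergence constants come from compactness arguments and are not explicit. The four-estimate readout requires a global maximization, whereas the single-estimate observer does not. Numerical performance and IMU biases have not been studied here.

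## 7. Appendix

### 7.1 Proof of Lemma 1

Inequality (5) with $M=0$ says that $(A,C)$ is uniformly observable. The bounds on $K,\Psi,\dot\Psi,\varepsilon$ follow from Section 2.2 and the boundedness of $a$.

The function $u=\Psi\operatorname{vec}M$ solves $\dot u=Au-BMa-KCu$. Let $\tilde x$ solve (4) with $\tilde x(t)=u(t)$. Variation of constants gives
$$\sup_{[t,t+\delta]}|\tilde x-u|^2\le c\int_t^{t+\delta}|Cu|^2ds .$$
With (LO), this gives (9). For (10), take $M=G-H$, apply (UD) to $(x+\tilde x,G)$, and use that $\Delta(s,\cdot)$ is 1-Lipschitz. The integrand of (10) equals $\Delta(s,x+u)^2$, which is at least $|Cu|^2$. $\square$

### 7.2 Proof of Lemma 2

Inequality (9) gives $\mathcal K\cap\mathfrak{so}(3)H=\{0\}$.

*Limit curves.* Take a sequence defining $W_\infty$, and shift time so that its final times equal $0$. Along a subsequence, the shifted $\Psi_j$ converge locally uniformly on $(-\infty,0]$ to a bounded $\Psi_\infty$, and the shifted $a_j$ converge weakly in $L^2_{\rm loc}$ to some $a_\infty$.

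For $M\in\mathcal K$, set $\phi_M=C_0\Psi_\infty\operatorname{vec}M$. By the definition of $\mathcal K$, $C_j\Psi_j\operatorname{vec}M\to0$ in $L^2_{\rm loc}$. Passing to the limit in the integral form of (7) gives
$$\ddot\phi_M=-Ma_\infty\ \text{ a.e.},\qquad \Pi_j\phi_M\to0\ \text{ in }L^2_{\rm loc}.\tag{15}$$
For either output, $|u\times u'|\le|\Pi_ju||u'|+|u||\Pi_ju'|$. Hence $\phi_M\times\phi_{M'}\equiv0$ for $M,M'\in\mathcal K$. In other words, the linear map $F_s:M\mapsto\phi_M(s)$ on $\mathcal K$ has rank at most one for every $s$. Also, no $\phi_M$ is a nonzero constant, by (15) and (5) with $M=0$.

Let $E$ be the smallest subspace that contains $a_\infty(s)$ for almost every $s$. By (15), any subspace containing the values of $\phi_M$ contains $ME$.

We have $\dim E\ge2$. Otherwise some nonzero $M\in\mathfrak{so}(3)H$ vanishes on $E$, so $Ma_j\to0$ weakly. The solutions of (4) that start from zero at time $-\delta$ then tend to zero uniformly on $[-\delta,0]$, contradicting (LO).

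*Interpolation.* Let $\mathcal V$ be the space of functions spanned by $1$ and all components of all $\phi_M$, and write $\dim\mathcal V=N+1$. Double differentiation maps $\mathcal V$ into $\{u^\top a_\infty:u\in\mathbb R^3\}$. Its kernel consists of the constants, since the functions in $\mathcal V$ are bounded on a half-line. Thus $N\le\dim E$.

Choose times $s_0,\dots,s_N$ and a basis $\beta_0,\dots,\beta_N$ of $\mathcal V$ with $\beta_i(s_j)=\delta_{ij}$. Then $\sum_i\beta_i=1$. Write $F_{s_i}=y_i\rho_i$, with $y_i\in S^2$ and $\rho_i$ a linear form on $\mathcal K$. Then
$$F_s=\sum_{i=0}^N\beta_i(s)\,y_i\rho_i .$$
Connectedness of the time axis enters through the following fact.

$(\ast)$ *The indices cannot be split into two nonempty classes such that $\beta_i\beta_j\equiv0$ whenever $i$ and $j$ lie in different classes.*

Indeed, the sum $\beta$ over one class would be continuous, satisfy $\beta(1-\beta)=0$, and take both values $0$ and $1$.

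Let $d$ be the rank of the family $(\rho_i)$. If every $\rho_i(M)$ is zero, then $\phi_M=0$ and $ME=0$. So the restrictions $M|_E$ form a space of dimension at most $d$.

We claim that $d\le N$. Otherwise the $\rho_i$ are independent, and $\operatorname{rank}F_s\le1$ forces $\beta_i\beta_j\equiv0$ unless $y_i\parallel y_j$. By $(\ast)$, all $y_i$ equal $\pm y_0$. Some $M$ then has $\rho_i(M)y_i=y_0$ for every $i$. This gives $\phi_M\equiv y_0$, which was excluded.

*Case $\dim E=2$.* Here $d\le2$. If $d\le1$, the restrictions are multiples of one map defined on a plane, and (b) holds. If $d=2$, then $N=2$, and (b) holds unless the values of the $\phi_M$ span $\mathbb R^3$. In that event $y_0,y_1,y_2$ are independent and no $\rho_i$ is zero. The rank condition forces $\beta_i\beta_j\equiv0$ unless $\rho_i\parallel\rho_j$. By $(\ast)$, $d=1$, a contradiction.

*Case $\dim E=3$.* Here $\dim\mathcal K=d\le3$. Suppose (a) fails. Then $d=N=3$, the $y_i$ span $\mathbb R^3$, and no nonzero $M\in\mathcal K$ has $\phi_M$ confined to a line.

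Any three of the $\rho_i$ are independent, since a nonzero $M$ in their common kernel would have $\phi_M$ confined to a line. Any two of the $y_i$ are independent, as one sees by taking a nonzero $M$ in the common kernel of the two forms with the other indices.

Suppose exactly $k\ge2$ of the numbers $\beta_i(s)$ are nonzero. Sylvester's rank inequality gives $\operatorname{rank}F_s\ge2+k-k=2$ if $k\le3$, and $\operatorname{rank}F_s\ge3+3-4=2$ if $k=4$. Both are impossible. Hence $\beta_i\beta_j\equiv0$ for all $i\ne j$, contradicting $(\ast)$. $\square$

### 7.3 Proof of Theorem 1

For $W_\infty\in\mathcal W$, let $L\subset\mathcal Q_2$ be the space of affine functions that vanish on $H+\mathcal K$. It is spanned by the entries of $W_\infty\Xi h$. It is also spanned by the entries of $J_\infty^{1/2}h$, where $J_\infty=\Xi^\top W_\infty\Xi$. We use Lemma 5 of Appendix 7.6.

*Part (a).* Take $t_0=0$ and a limit $W_\infty$ of $W(t)$ along a sequence $t\to\infty$. Let $(x',G)$ produce the measured output, and put $M=G-H$. Since $C(x'-x)=0$, the difference $x'-x-\Psi\operatorname{vec}M$ solves $\dot u=(A-KC)u$ and tends to zero. Therefore $x'-x$ is bounded, $C\Psi\operatorname{vec}M\to0$, and $M\in\mathcal K$. So the quaternions of $G$ are zeros of $L$. Distinct compatible solutions have distinct attitudes, because $(A,C)$ is observable.

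Take finitely many such solutions, with one unit quaternion for each. A product of an odd number of linear forms can be chosen to vanish at all these quaternions except a prescribed one. By Lemma 5, some linear form takes the same values at them. The quaternions are thus independent, and there are at most four.

Now let $g\neq0$ and let $v_T$ be bounded. We have $a=Q_T(0)^\top(\dot v_T-ge_3)$. Averaging $\dot v'-\dot v=-Ma$ over $[0,t]$ and letting $t\to\infty$ gives $MQ_T(0)^\top e_3=0$. All compatible rotations therefore agree on one unit vector. Their quaternions lie in a two-dimensional subspace, so there are at most two.

*Part (b).* We first show that each $J_\infty$ has a neighbourhood in which, for $J\succ0$, every maximizer of (11) satisfies
$$\min_i|\mathcal R(q_i)-H|^4\le c\,f_J(q_*).\tag{16}$$
The maximum in (11) is positive, so we can write $q_*=\sum_iw_iq_i$. Replacing $q_i$ by $q_*$ in (11) and using maximality gives
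$$|w_i|f_J(q_i)\le f_J(q_*).\tag{17}$$

The functional $\Lambda\psi=\psi(q_*)-\sum_iw_i\psi(q_i)$ annihilates linear forms. Let $\|\Lambda\|$ be the maximum of $|\Lambda\psi|$ over the finite set $\mathcal M$ of monomials of odd total degree with all exponents at most nine.

For each coordinate of $q$, there is a monic even polynomial of degree ten in that coordinate, with universally bounded coefficients, that vanishes at the five points $q_*,q_1,\dots,q_4$. Division by these four polynomials shows that
$$|\Lambda\psi|\le c\,|\psi|\,\|\Lambda\|\tag{18}$$
for every odd form $\psi$, with $c$ depending only on its degree.

By Lemma 5, each $\psi\in\mathcal M$ equals $l_\psi+\gamma_\psi^\top J_\infty^{1/2}h$ on $S^3$. Here $l_\psi$ is linear and $\gamma_\psi$ is a vector of odd forms, both independent of $J$. Thus
$$\Lambda\psi=\Lambda\big(\gamma_\psi^\top J^{1/2}h\big)+\Lambda\big(\gamma_\psi^\top(J_\infty^{1/2}-J^{1/2})h\big).$$
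Bounding the first term by (17) and the second by (18), we get
$$\|\Lambda\|\le cf_J(q_*)+c\,|J_\infty^{1/2}-J^{1/2}|\,\|\Lambda\| .$$
For $J$ close to $J_\infty$, this yields $\|\Lambda\|\le cf_J(q_*)$.

Let $\vartheta_i$ be the angle between the lines through $q_i$ and $q_*$, so that $|\mathcal R(q_i)-H|=2\sqrt2\sin\vartheta_i$. Choose unit linear forms $l_i$ with $l_i(q_i)=0$ and $l_i(q_*)=\sin\vartheta_i$. Applying (18) to $(q_*^\top q)\,l_1l_2l_3l_4$ gives $\prod_i\sin\vartheta_i\le cf_J(q_*)$, which proves (16). By compactness, (16) holds with a single constant on a neighbourhood $\mathcal U$ of $\Xi^\top\mathcal W\,\Xi$.

It remains to follow $J(t)$. We have $\Theta=C\Psi\Xi+[\,C\varepsilon\ \ 0\,]$. For a small enough $\lambda\in(0,1)$, Lemma 1 gives
$$|J-\Xi^\top W\Xi|\le c\sigma,\qquad\sigma:=(1+|\varepsilon(t_0)|)^2e^{-\lambda(t-t_0)} .$$
Since $\Xi h(q_*)=0$, it follows that $f_J(q_*)^2\le c\sigma$. A small $\sigma$ forces $t-t_0$ to be large. Hence there is $\sigma_0>0$ such that $\sigma\le\sigma_0$ implies $J\in\mathcal U$, and then (16) gives
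$$\min_i|\mathcal R(q_i)-H|\le c\sigma^{1/8}.$$
For $\sigma>\sigma_0$, this holds after enlarging $c$, because $\mathbf{SO}(3)$ is bounded. Equation (8) and Lemma 1 complete the proof. $\square$

### 7.4 Proof of Lemma 3

Suppose the claim is false. Then there are initial times $t_{0,j}$, times $t_j\ge t_{0,j}+j$, and points $m_j=m_*+\alpha_jd_j$, with $\alpha_j>0$ and $|d_j|=1$, such that
$$\int_{t_j-j}^{t_j}\bar\Phi_s(m_j)\,ds\le\alpha_j^2/j .\tag{19}$$
Along a subsequence, $d_j\to d\neq0$ and $W(t_j)\to W_\infty\in\mathcal W$. Let $L$ be as in Appendix 7.3.

The first component of $\bar{\mathcal A}_s$ in (19) gives $d(|q|^4)=0$. If $f\in\mathcal Q_2$ vanishes at $q_*$, then $m_j(f^2)=\alpha_jd_j(f^2)$, so the third component gives $d(f^2)\ge0$.

Put $N_j=d_j(\Xi hh^\top)$, so that $m_j(\bar r_sh^\top)=\alpha_jC\Psi N_j$. The coefficients of $\bar r_s$ are bounded, so saturation divides it by a bounded factor. The second component therefore gives
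$$\operatorname{tr}\big(N_j^\top W(t_j)N_j\big)\le c/j+ce^{-j}.$$
In the limit, $d(W_\infty\Xi hh^\top)=0$, that is, $d(L\mathcal Q_2)=0$.

Lemma 6 now provides a rotation $G\in H+\mathcal K$ with $G\ne H$, and a linear form $l$ with $l(q_*)=0$, such that $d(fl^2)=f(G)$ for all $f\in\mathcal Q_2$. Since $G-H\in\mathcal K$,
$$\int_{t_j-\delta}^{t_j}|\bar r_s(G)|^2ds\to0 .$$
Moreover, $m_j(\operatorname{sat}(\bar\ell_s)l^2)=\alpha_jd_j(\operatorname{sat}(\bar\ell_s)l^2)$. The fourth component in (19), together with $d_j\to d$, gives
$$\int_{t_j-\delta}^{t_j}\big[\operatorname{sat}(\bar\ell_s)(G)\big]_-^2\,ds\to0 .$$
For the position output, $\bar\ell_s=0$. For the bearing output, $\bar\ell_s(G)=|p|+\eta^\top C_0\Psi\operatorname{vec}(G-H)$. Whenever this is negative, $|p|\le c$, and so the coefficients of $\bar\ell_s$ are bounded. The saturation can thus be removed from the last limit. The two limits contradict (10). $\square$

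### 7.5 Proof of Theorem 2

*Nominal flow.* Assume (UD), and first let $m$ solve (12) with $\bar\Phi$ in place of $\Phi$. Convexity and $\bar\Phi_s(m_*)=0$ give
$$\tfrac{d}{ds}|m-m_*|^2\le-k\bar\Phi_s(m).$$
Let $\mathcal E=\int_t^{t+T}\bar\Phi_s(m(s))\,ds$, with $T$ from Lemma 3. Since $|\dot m|\le c\bar\Phi_s(m)^{1/2}$, we have $|m(s)-m(t)|^2\le c\mathcal E$ on the window. The functions $\bar\Phi_s^{1/2}$ are uniformly Lipschitz, so Lemma 3 yields
$$|m(t)-m_*|^2\le c\int_t^{t+T}\bar\Phi_s(m(t))\,ds\le c\mathcal E .$$
Hence the nominal flow multiplies $|m-m_*|$ by at most a fixed $\gamma<1$ over each window of length $T$.

*Actual flow.* If $m(hh^\top)\succeq0$ and $m(|q|^4)=0$, then $m=0$. Indeed, the trace of $m(hh^\top)$ is $4m(|q|^4)$, and $\mathcal Q_2\mathcal Q_2=\mathcal Q_4$. By homogeneity, $\Phi_t(m)\ge c^{-1}|m|^2-c$. Convexity and $\Phi_t(0)=1$ give $\frac d{dt}|m|^2\le-k(\Phi_t(m)-1)$. As $m(t_0)$ lies in a fixed compact set, $|m|\le c$.

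Since $|\mathcal A_t-\bar{\mathcal A}_t|\le c|\varepsilon|$ and both maps are bounded, (12) is the nominal equation with an additive input of size at most $c|\varepsilon|$. The gradient of a convex function is monotone, so $m$ departs from the nominal solution through $m(t)$ by at most the integral of this input. Therefore
$$|m(t+T)-m_*|\le\gamma|m(t)-m_*|+c\int_t^{t+T}|\varepsilon|\,ds ,$$
and the same bound holds at intermediate times with $\gamma$ replaced by $1$.

On $S^3$, quartic forms are polynomials in $\mathcal R(q)$, so $|m(t_0)-m_*|\le c|\hat H(t_0)-H|$. Iterating and using Lemma 1, we find that $|m-m_*|$, and hence $|\Gamma-H|$, is bounded by the right side of (14).

*Reconstruction.* We have $|H_j-H|\le2|\Gamma(\tau_j)-H|$ and $\hat H(\tau_{j+1})=H_j$. The Frobenius distance between rotations increases with their relative angle on $[0,\pi]$. So on $[\tau_j,\tau_{j+1}]$,
$$|\hat H-H|\le2|\hat H(\tau_j)-H|+|H_j-H| .$$
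With (8), this proves (14).

*Robustness.* Since $a$ is bounded, (4) gives, for every solution $X'$ and all $s,t\ge0$,
$$|X'(s)-X(s)|\le c\,(1+|s-t|)^2\,|X'(t)-X(t)| .\tag{20}$$
Let $t\ge t_0+\delta$. Apply (UD) on $[t_0,t_0+\delta]$ and on $[t-\delta,t]$, and use (20). Both $|X'(t_0)-X(t_0)|$ and $|X'(t)-X(t)|$ are then bounded by the last term of (6). Inequality (14) and the triangle inequality give (6).

*Necessity.* Start any robust estimator at $\hat X(t_0)=X(t_0)$. Inequality (6) with $X'=X$ gives $\hat X(t)=X(t)$ for $t\ge t_0+T$. For $\delta\ge T$ and any solution $X'$, (6) and (20) then give
$$|X'(t_0)-X(t_0)|\le c(1+\delta)^2\Big[e^{-\lambda\delta}|X'(t_0)-X(t_0)|+\Big(\int_{t_0}^{t_0+\delta}\Delta(s,x'(s))^2ds\Big)^{1/2}\Big],$$
with $c$ independent of $\delta$. Choosing $\delta$ so that $c(1+\delta)^2e^{-\lambda\delta}\le\frac12$ proves (UD). $\square$

### 7.6 Technical Lemmas

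In this subsection, $\mathcal K$ satisfies the conclusion of Lemma 2, and $L$ is the space of affine functions vanishing on $H+\mathcal K$. Let $\mathcal N_k$ be the forms in $\mathcal Q_k$ that vanish at $q_*$, and let $l_*(q)=q_*^\top q$.

**Lemma 4.** (i) For each $l\in\mathcal N_1$, the space $L$ contains an element of $l_*l+\mathcal N_1\mathcal N_1$.

(ii) There are $\kappa_1,\kappa_2,\kappa_3\in\mathcal N_2$, with $|q|^2\kappa_i\in L\mathcal Q_2$ and $\sum_i\kappa_i^2\in L\mathcal Q_2$, such that $L^+=L+\operatorname{span}\{\kappa_i\}$ satisfies
$$\dim\big(\mathcal N_2/(L^++N\mathcal Q_1)\big)\le3-\dim N\tag{21}$$
for every subspace $N\subset\mathcal N_1$.

*Proof.* (i) We have $\mathcal N_2=l_*\mathcal N_1\oplus\mathcal N_1\mathcal N_1$, and the first component of a form gives its differential along $S^3$ at $q_*$. If (i) failed, the differentials of the elements of $L$ would share a nonzero null vector. Its image under the differential of $\mathcal R$ would be a nonzero element of $\mathcal K\cap\mathfrak{so}(3)H$.

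(ii) In case (a) of Lemma 2, take $\kappa=0$. In case (b), let $o$ be a unit normal to $E$, put $n_0=H^\top n$, and define
$$\varrho(G)=(n_0-G^\top n)\times o,\qquad \kappa(G)=\pi_nGo+n\times G(n_0\times o).$$
For $M\in\mathcal K$, the vector $M^\top n$ is parallel to $o$, so the entries of $\varrho$ lie in $L$. For $G\in\mathbf{SO}(3)$ and $w=G^\top n$,
$$G^\top\kappa=\pi_wo+w\times(n_0\times o)=w\times\varrho,\qquad w^\top\varrho=n_0^\top\varrho .$$
Thus, on $\mathbf{SO}(3)$, $\kappa=n\times G\varrho$ and $\kappa^\top\kappa=\varrho^\top\varrho-(n_0^\top\varrho)^2$. This shows that $\kappa(H)=0$ and gives both memberships in $L\mathcal Q_2$.

Identify $\mathcal N_2$ with the dual of $\mathbb R^{3\times3}$ by taking linear parts. The annihilator of $L^+$ is $\mathcal K^+=\{M\in\mathcal K:\kappa(M)=0\}$. Let $F\ni q_*$ be the common kernel of $N$. The space $N\mathcal Q_1$ consists of the quadratic forms vanishing on $F$, so its annihilator is
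$$\mathcal D=\operatorname{span}\{\mathcal R(q)-H:q\in F\cap S^3\}.$$
Inequality (21) therefore reads $\dim(\mathcal K^+\cap\mathcal D)\le\dim F-1$. We check each value of $\dim F$.

If $\dim F=1$, then $\mathcal D=\{0\}$.

If $\dim F=2$, then $\mathcal R(F\cap S^3)$ is a planar circle through $H$, and $\dim\mathcal D=2$. Its tangent at $H$ lies in $\mathcal D\cap\mathfrak{so}(3)H$, and hence not in $\mathcal K$.

If $\dim F=3$, let $q_0$ be a unit normal to $F$. The unit vectors of $F$ are the quaternion products $q_0u$ with $u$ a pure unit quaternion, and $\mathcal R(q_0u)=\mathcal R(q_0)(2uu^\top-I_3)$. So $\mathcal R(q_0)^\top\mathcal D$ consists of symmetric traceless matrices, and $\mathcal D$ contains no matrix of rank one. In case (b), restriction to $E$ is then injective on $\mathcal D$, which gives the bound. In case (a), failure of the bound would mean $\dim\mathcal K=3$ and $\mathcal K\subset\mathcal D$, and hence $n^\top\mathcal K=0$ for some $n\in S^2$. This is impossible, because the symmetric traceless matrices with a prescribed null vector form a space of dimension two.

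If $\dim F=4$, we need $\dim\mathcal K^+\le3$, which is given in case (a). In case (b), an element of $\mathcal K^+$ that vanishes on $E$ satisfies $\pi_nMo=0$, so it is a multiple of $no^\top$. Hence $\dim\mathcal K^+\le2+1$. $\square$

**Lemma 5.** Every form $\psi$ of odd degree can be written on $S^3$ as $\psi=l+\sum_i\gamma_if_i$, with $l\in\mathcal Q_1$, $f_i\in L$, and forms $\gamma_i$ of a common odd degree.

*Proof.* Let $\mathcal I$ be the set of polynomials $\psi$ such that $|q|^{2j}\psi$ lies in the ideal generated by $L$ for some $j$. It is a homogeneous ideal, it contains $L^+$, and its elements vanish at $q_*$. Let $\mathcal O=\bigoplus_k\mathcal O_k$ be the graded ring $\mathbb R[q]/\mathcal I$. Applying (21) with $N=\mathcal I\cap\mathcal Q_1$ gives $\dim\mathcal O_2\le\dim\mathcal O_1$.

By construction, $|q|^2$ is not a zero divisor in $\mathcal O$. The zero divisors form the union of finitely many associated primes. None of these contains all linear forms, since it would then contain $|q|^2$. A real vector space is not a finite union of proper subspaces, so some linear form $u$ is not a zero divisor.

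The dimension bound now gives $\mathcal O_2=u\mathcal O_1$. Hence $\mathcal O_{k+1}=u\mathcal O_k$ and $\dim\mathcal O_k=\dim\mathcal O_1$ for all $k\ge1$. Multiplication by $|q|^{2j}$ from $\mathcal O_1$ to $\mathcal O_{2j+1}$ is injective, and therefore onto. For $\psi\in\mathcal Q_{2j+1}$, we obtain $l\in\mathcal Q_1$ with $\psi-|q|^{2j}l\in\mathcal I$. Restricting to $S^3$ gives the claim. $\square$

The simultaneous diagonalization in the last proof is modelled on flat moment matrices (Curto and Fialkow, 1996) and on the low-rank separability argument of Horodecki et al. (2000).

**Lemma 6.** Let $d\neq0$ be a linear functional on $\mathcal Q_4$ such that $d(|q|^4)=0$, $d(L\mathcal Q_2)=0$, and $d(f^2)\ge0$ for all $f\in\mathcal N_2$. Then there are $l\in\mathcal N_1$ and a rotation $G\in H+\mathcal K$, $G\ne H$, such that $d(fl^2)=f(G)$ for all $f\in\mathcal Q_2$.

*Proof.* Let $\mathcal H$ be the Euclidean space obtained from $\mathcal N_2$, with the product $\langle f,f'\rangle=d(ff')$, by factoring out the null vectors. The elements of $L$ are null. So are the $\kappa_i$, because $\sum_id(\kappa_i^2)=0$. Let $N$ be the space of $l\in\mathcal N_1$ for which every element of $l\mathcal Q_1$ is null. By (21),
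$$\dim\mathcal H\le\dim(\mathcal N_1/N).\tag{22}$$
For $u\in\mathcal Q_1$, let $\mathsf T_u:\mathcal N_1/N\to\mathcal H$ be multiplication by $u$. Then
$$\langle\mathsf T_ul,\mathsf T_{u'}l'\rangle=d(uu'll')=\langle\mathsf T_{u'}l,\mathsf T_ul'\rangle .\tag{23}$$

Choose $u_0$ so that $\mathsf T_{u_0}$ has maximal rank, and suppose $\mathsf T_{u_0}l=0$. By (23), every $\mathsf T_ul$ is orthogonal to the range of $\mathsf T_{u_0}$. If some $\mathsf T_ul$ were nonzero, $\mathsf T_{u_0+\epsilon u}$ would have larger rank for small $\epsilon\ne0$. Hence $l\in N$. So $\mathsf T_{u_0}$ is injective, and by (22) it is bijective.

Put $\mathsf U_u=\mathsf T_u\mathsf T_{u_0}^{-1}$. Equation (23) with $u'=u_0$ shows that these operators are symmetric, and (23) in general then shows that they commute. Take a common orthonormal eigenbasis $\mathsf T_{u_0}l_i$. The eigenvalues are linear in $u$, so they equal $u(q_i)$ for vectors $q_i\in\mathbb R^4$ with $u_0(q_i)=1$. It follows that
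$$d(fl_il_j)=\delta_{ij}f(q_i),\qquad f\in\mathcal Q_2 .$$
In particular, every $q_i$ is a zero of $L$. If some $q_i$ is not parallel to $q_*$, the claim holds with $l=l_i/|q_i|$ and $G=\mathcal R(q_i/|q_i|)$.

Otherwise, including when $\mathcal H=\{0\}$, we have $d(\mathcal N_2\mathcal N_1\mathcal N_1)=0$. Multiply the forms of Lemma 4(i) by $l_*l'$, with $l'\in\mathcal N_1$, and apply $d$. This gives $d(l_*^2\mathcal N_1\mathcal N_1)=0$. Multiplying them by $l_*^2$ then gives $d(l_*^3\mathcal N_1)=0$. Thus $d$ vanishes on $\mathcal N_4$. Since also $d(|q|^4)=0$, we get $d=0$, a contradiction. $\square$
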